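# Elastic and Order-Optimal Data and Task Allocation in Distributed Computing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ workers that evaluate subfunctions of a library of $n$ files, where each subfunction reads a fixed number $d\ge2$ of files. Maheri, Namboodiri and Elia gave a placement that is blind to the subfunction set and stores at most $4e\,n/N^{1/d}$ files per worker, against a lower bound of $n/N^{1/d}$. We ask whether the placement can also be blind to the set of workers. We require that it depend only on the currently active workers, and that an arrival never make another worker download a file. We prove three results, all for sufficiently large $N$ and $n/N^{1/d}$.

First, we allow arbitrary arrivals and departures. Suppose that $n/N^{1/d}$ exceeds a large multiple of $\ln N$. Then a randomized *two-ring design* stores at most $c_d\,n/N^{1/d}$ files per worker, with probability at least $1-1/N$ for each fixed active set. Here $c_d<8$, and $c_d\to2$ as $d\to\infty$. Second, a converse shows that under arbitrary arrivals and departures the leading constant is bounded away from $1$, in contrast with the case $d=1$. Third, if workers leave in the reverse order of their arrival, then for every $\varepsilon>0$ one deterministic placement attains the constant $1+\varepsilon$ for all such $N$ simultaneously.

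## I. Introduction

Many distributed computations, such as covariance estimation, kernel methods and all-to-all sequence comparison, consist of subfunctions that each read a few files. A worker can evaluate a subfunction only if it stores all of its inputs, so files must be replicated.

Maheri, Namboodiri and Elia [1] studied the maximum number $\pi$ of files per worker when every subfunction reads $d$ of the $n$ files. Their Interweaved-Cliques (IC) design achieves $\pi\le4e\,n/N^{1/d}$ for $N\le(0.9\sqrt{n/d})^d$ and $n\ge 32d$. Its distinctive property is that the files need not move when the subfunction set changes. They do move when the workers change, because the file families of the design are determined by $N$. This leads to our question.

> *What does it cost to avoid reshuffling when the set of workers changes as well?*

*Allocation with a changing set of workers:* For $d=1$ the answer is consistent hashing [2], [3]. Its worst-case limits were studied in [4], and a version for sequentially numbered workers appears in [5]. Hashing each $d$-tuple separately does not solve our problem, because it scatters the tuples containing a file over almost all workers when $n$ is large. Coded elastic computing [6], [7] reassigns tasks among workers that already store suitable coded data. For graphs, Hanai et al. [8] recompute edge partitions quickly when $N$ changes, but about half of the edges migrate when one machine is added.

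*Connection to quorum systems and covering designs:* For $d=2$, the sets of workers that store the individual files intersect pairwise, so they form a quorum system. The closest earlier work that we know is on dynamic quorum systems [9], [10], and in particular the use of Voronoi cells by Naor and Wieder [9]. For a fixed set of workers, a placement is a covering design. Rödl's theorem [11] then gives the leading constant $1$; see also [12], [13].

### A. Brief Summary of Main Results

We call a placement *elastic* if each worker's file set depends only on the active set and can only shrink when that set grows. For fixed $d\ge2$, large $N$, and $n/N^{1/d}$ above a large multiple of $\ln N$, we show the following.

1. Arbitrary arrivals and departures, chosen independently of the design's randomness, cost a factor less than $8$ over the static lower bound (Theorem 1).
2. Some constant factor greater than $1$ is unavoidable in this model (Theorem 2).
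3. Last-in, first-out scaling costs asymptotically nothing (Theorem 3).

### B. Algorithmic Traits of Interest

As in [2], our first design gives each worker several random points on a ring. With one ring, an unlucky worker has few nearby competitors and is overloaded. The usual remedy is to take about $\ln N$ points per worker. For $d\ge2$ additional points are not free, because a file must be kept as long as *any* tuple containing it remains with the worker.

We use a bounded number of points and hash every file to *two* rings. When a file lies close to a worker on one ring, the worker decides whether to drop it by looking at the file's position on the other ring. These second positions are spread uniformly. The decisions therefore involve many different competitors, and their outcome concentrates.

*A basic example:* Last-in, first-out scaling has a simple solution with constant $2$.

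**Example 1.** Let $n$ be prime and $2\le N<n$. Worker $b\in[N]$ stores file $i$ if $bi/n$ is within $N^{-1/d}$ of an integer. These sets shrink as $N$ grows, and each has at most $2n/N^{1/d}+1$ elements. Any $d$ files share a worker, by Dirichlet's simultaneous approximation theorem in Minkowski's form: for any reals $x_1,\dots,x_d$, some $b\in[N]$ puts every $bx_k$ within $N^{-1/d}$ of an integer.

### C. Paper Organization and Notation

Section II defines the model and Section III states the results. Sections IV and V give the two constructions. Section VI compares them with earlier work, and Section VII concludes. The appendices prove the lemmas and the converse.

*Notation:* We write $[n]=\{1,\dots,n\}$ and $\mathbf A_{n,d}=\binom{[n]}d$, and we call the elements of $\mathbf A_{n,d}$ tuples. We write $(K)_m=K(K-1)\cdots(K-m+1)$, and $\mu$ denotes Lebesgue measure. Implicit constants may depend on $d$. We often use $\binom md\le(m/n)^d\binom nd$ for $m\le n$.

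## II. Problem Statement and Setup

Workers are labeled by positive integers. At any time a finite nonempty set $\mathcal N$ of them is active, and $N=|\mathcal N|$.

**Definition 1.** A *fully elastic placement* specifies a set $W_b(\mathcal N)\subseteq[n]$ for every $\mathcal N$ and every $b\in\mathcal N$, subject to two conditions.

- *Coverage:* every tuple of $\mathbf A_{n,d}$ lies in $W_b(\mathcal N)$ for some $b\in\mathcal N$.
- *Monotonicity:* if $b\in\mathcal N\subseteq\mathcal N'$, then $W_b(\mathcal N')\subseteq W_b(\mathcal N)$.

A *sequentially elastic placement* is defined in the same way, but only for the active sets $[N]$, $N\ge1$. A placement may depend on a random seed, provided that both conditions hold almost surely.

By coverage, any subfunction set $\mathbf X\subseteq\mathbf A_{n,d}$ can be partitioned into groups $\mathbf\Phi_b$, $b\in\mathcal N$, so that $b$ stores all inputs of $\mathbf\Phi_b$. Following [1], the communication and computation costs are

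$$\pi(\mathcal N)=\max_{b\in\mathcal N}|W_b(\mathcal N)|,\qquad \delta_{\mathbf X}=\frac{\max_b|\mathbf\Phi_b|}{\lceil|\mathbf X|/N\rceil}.$$

Coverage gives $\sum_b\binom{|W_b(\mathcal N)|}d\ge\binom nd$. Hence, as in [1],

$$\sum_{b\in\mathcal N}|W_b(\mathcal N)|^d\ge n^d,\qquad\pi(\mathcal N)\ge\frac n{N^{1/d}}.\tag{1}$$

## III. Main Results

For $d\ge2$, put

$$\Lambda=(d-1)\ln\big(4d^2(d+1)\big),\qquad c_d=\Big(2+\frac3d\Big)\Big(\frac{2d\Lambda}{d+1}\Big)^{1/d}.$$

Then $c_2<7.96$ and $c_3<7.39$. For $d\ge4$ we have $2\Lambda\le2.5^d$, so $c_d<7$. Also, $c_d\to2$ as $d\to\infty$.

**Theorem 1.** *For every $d\ge2$ there is a constant $C_d$ with the following property. The two-ring design is a randomized fully elastic placement, and for each fixed active set $\mathcal N$ with $N\ge C_d$ and $n\ge C_dN^{1/d}\ln N$:*

*(a) With probability at least $1-1/N$,*

$$\pi(\mathcal N)\le c_d\,\frac n{N^{1/d}}\qquad\text{and}\qquad\delta_{\mathbf X}\le2 .$$

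*Here $\mathbf X$ is either $\mathbf A_{n,d}$, or is obtained by keeping each tuple independently with probability $\varphi\ge C_dN\ln N/\binom nd$.*

*(b) If a fixed worker leaves $\mathcal N$, the expected total number of files downloaded by the other workers is at most $C_d\,n/N^{1/d}$.*

*(c) When the active set changes, no subfunction moves between two workers that both remain active.*

*Proof.* Section IV describes the design and derives the theorem from Lemmas 1–5. ∎

**Theorem 2.** *For every $d\ge2$ there are constants $\gamma_d>0$ and $C_d$ such that the following holds whenever $M\ge C_d$ and $n\ge C_dM^{1/d}$. Every randomized fully elastic placement has an active set $\mathcal N\subseteq[M]$ with $N\ge M/4$ and*

$$\mathbb E\,\pi(\mathcal N)\ge(1+\gamma_d)\frac n{N^{1/d}}.$$

*Proof.* See Appendix B. ∎

**Theorem 3.** *For every $d\ge2$ and $\varepsilon>0$ there are a constant $C=C(d,\varepsilon)$ and a deterministic sequentially elastic placement such that*

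$$\pi([N])\le(1+\varepsilon)\frac n{N^{1/d}}\qquad\text{and}\qquad\delta_{\mathbf A_{n,d}}\le(1+\varepsilon)^d$$

*whenever $N\ge C$ and $n\ge CN^{1/d}$. Whether a worker stores a given file does not depend on $n$.*

*Proof.* Section V derives the theorem from Lemma 6. ∎

To compare the two models, let $c_d^{\rm full}$ be the infimum of all $c$ with the following property. For some $C$ and every $n$, a randomized fully elastic placement has $\mathbb E\,\pi(\mathcal N)\le cn/N^{1/d}$ whenever $N\ge C$ and $n\ge CN^{1/d}\ln N$. Define $c_d^{\rm seq}$ likewise for sequentially elastic placements.

**Corollary 1.** *For every $d\ge2$,*

$$1=c_d^{\rm seq}<c_d^{\rm full}\le c_d<8 .$$

*Proof.* The equality follows from (1) and Theorem 3, and the next inequality from Theorem 2. Theorem 1 gives $\mathbb E\,\pi(\mathcal N)\le c_dn/N^{1/d}+n/N$, and the last term is of lower order. ∎

**Remark 1.** For $d=1$ both constants equal $1$. It suffices to send each file to the first active worker in an independent random order [3]. The gap is thus caused by the need to store several files together.

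## IV. Achievable Scheme: The Two-Ring Design

### A. Task Allocation

Let $\mathbb T=\mathbb R/\mathbb Z$, and let $\langle y\rangle\in[0,1)$ be the representative of $y\in\mathbb T$. Take two copies of $\mathbb T$, called ring $0$ and ring $1$, and set

$$K=d^2,\qquad L=2d+1.$$

File $i$ receives a position $\theta_i=(\theta_i^0,\theta_i^1)\in\mathbb T^2$. Worker $b$ receives a set $Z_b^s$ of $K$ *anchors* on each ring $s$. All positions and anchors are independent and uniform. The *score* of $b$ at $d$ positions is

$$\sigma_b(\theta_1,\dots,\theta_d)=\max_{k\in[d]}\ \min_{s\in\{0,1\},\,z\in Z_b^s}\langle\theta_k^s-z\rangle .$$

Each subfunction goes to the active worker with the smallest score at its files. Almost surely, these scores are positive and no two workers tie. Scores do not depend on $\mathcal N$, which proves Theorem 1(c).

The *cell* of $b$ is

$$V_b=\{\boldsymbol\theta\in(\mathbb T^2)^d:\ 0<\sigma_b(\boldsymbol\theta)\le\sigma_{b'}(\boldsymbol\theta)\text{ for all }b'\in\mathcal N\}.$$

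### B. File Allocation

For each level $j\ge0$, let

$$\rho_j=\Big(\frac L{L+1}\Big)^j,\qquad h_j=\frac{\rho_j}{L+1},\qquad\ell_j=(L-1)h_j .$$

Note that $\rho_{j+1}=h_j+\ell_j$. The *guard arcs* of $b$ at level $j$ are

$$[z+uh_j-\ell_j,\ z+uh_j],\qquad u\in\{0,\dots,L\},$$

where $z$ is an anchor of $b$ and the arc lies on the ring of $z$. A *pattern* is a list of $d-1$ guard arcs of one level, with repetitions allowed. Each level has

$$Q=(2K(L+1))^{d-1}=e^\Lambda$$

patterns.

A level-$j$ pattern and a point $w$ of ring $s$ define a *test*. It consists of the $d-1$ arcs of the pattern and the arc $[w-\ell_j,w]$ of ring $s$. A worker *hits* an arc if it has an anchor in it. It *blocks* a test if it hits all $d$ arcs.

Let $O_{b,j}^s$ be the set of points $w$ of ring $s$ at which some level-$j$ test of $b$ is blocked by no worker in $\mathcal N\setminus\{b\}$. The *territory* of $b$ is

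$$D_b=\bigcup_{j\ge0}\ \bigcup_{s\in\{0,1\}}\ \bigcup_{z\in Z_b^s}\big\{\theta\in\mathbb T^2:\ \langle\theta^s-z\rangle\le\rho_j,\ \ \theta^{1-s}\in O_{b,j}^{1-s}\big\},\tag{2}$$

and we set $W_b(\mathcal N)=\{i:\theta_i\in D_b\}$.

**Lemma 1.** *We have $V_b\subseteq D_b^d$, and the placement is fully elastic.*

*Proof.* See Appendix A-A. ∎

### C. Volumes of Territories and Cells

Let $\kappa=(K)_d$. Then

$$\kappa\ge K^d\Big(1-\frac{d(d-1)}{2K}\Big)=\frac{d+1}{2d}K^d.\tag{3}$$

**Lemma 2.** *Fix $d$ arcs of length $\ell\le1$, each on either ring and possibly overlapping. A worker hits all of them with probability at least $\ell^d$.*

*Moreover, let $F$ be a union of at most $d$ further arcs of length $\ell$, disjoint from the first $d$ arcs. As $\ell\to0$, the worker hits the first $d$ arcs and misses $F$ with probability at least $(1-o(1))\kappa\ell^d$, uniformly in the arcs.*

**Lemma 3.** *Let $R_1,\dots,R_T$ be independent random subsets of a space of measure at most $1$. Suppose that each $R_t$ has measure at most $\Delta<1$ and contains any given point with probability at least $q$. Then, with probability at least $1-\exp(-\Delta^{-1/4})$, the set left uncovered has measure at most*

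$$\exp\big(-(1-\sqrt\Delta)\,qT\big)+\Delta^{1/4}.$$

**Lemma 4.** *There is a constant $c'<c_d$ such that, for each $b\in\mathcal N$, we have $\mu(D_b)\le c'N^{-1/d}$ with probability $1-N^{-\omega(1)}$.*

**Lemma 5.** *For each $b\in\mathcal N$, we have $\mu(V_b)\le(\delta_0+o(1))/N$ with probability $1-N^{-\omega(1)}$, where*

$$\delta_0=\frac{2^d}{2^d-1}\cdot\frac{2d}{d+1}<2 .$$

*Proofs.* See Appendices A-B to A-E. ∎

### D. From Volumes to Files and Subfunctions

We now prove Theorem 1(a). Choose $\eta>0$ so small that

$$(1+\eta)c'\le c_d,\qquad(1+\eta)^{d+2}\delta_0\le2(1-\eta).$$

Condition on anchors that satisfy Lemmas 4 and 5 for all $b\in\mathcal N$. Fix $b$, and enlarge $D_b$ to a set $D$ of measure exactly $p=c'N^{-1/d}$. By the Chernoff bound, the number $m$ of files in $D$ lies in $[pn/2,(1+\eta)pn]$, except with probability $e^{-\Omega(pn)}$. This gives the required bound on $|W_b(\mathcal N)|$.

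Given which files lie in $D$, their positions are independent and uniform in $D$. The cell $V_b$ is a symmetric subset of $D^d$. For large $N$, its relative measure is at most $(1+\eta/2)\delta_0/c'^d$. The fraction of the $\binom md$ tuples that fall in $V_b$ is a U-statistic. By Hoeffding's inequality [14], it exceeds its mean by $x$ with probability at most $\exp(-2\lfloor m/d\rfloor x^2)$. Hence, except with probability $e^{-\Omega(pn)}$, worker $b$ receives at most

$$\frac{(1+\eta)\delta_0}{c'^d}\binom md\le\frac{(1+\eta)^{d+1}\delta_0}N\binom nd\tag{4}$$

tuples of $\mathbf A_{n,d}$.

After random thinning, the Chernoff bound shows that $|\mathbf\Phi_b|$ is at most $(1+\eta)\varphi$ times the right side of (4), and that $|\mathbf X|\ge(1-\eta)\varphi\binom nd$. These bounds fail with probability $\exp(-\Omega(\varphi\binom nd/N))$. For large $C_d$, a union bound over $b$ proves (a).

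### E. The Cost of a Departure

Suppose that $b'$ leaves. By (2), another worker $b$ downloads file $i$ only if the following holds for some level $j$, ring $s$ and pattern. The coordinate $\theta_i^s$ lies at most $\rho_j$ after an anchor of $b$, and $b'$ is the only worker in $\mathcal N\setminus\{b\}$ that blocks the test at $\theta_i^{1-s}$.

Condition on $\theta_i$ and on the anchors of $b$. The other workers block this test independently, each with the same probability $q\ge\ell_j^d$. So $b'$ is the only blocker with probability

$$q(1-q)^{N-2}\le\frac1{N-2}\,e^{-(N-2)\ell_j^d/2}.$$

The expected total download is therefore at most

$$2KQ\,n\,\frac{N-1}{N-2}\sum_{j\ge0}\rho_j\,e^{-(N-2)\ell_j^d/2}=O(n/N^{1/d}),$$

because the $\rho_j$ form a geometric sequence and $\ell_j/\rho_j$ is constant. This proves Theorem 1(b).

## V. Achievable Scheme: The Scheduled-Release Design

In a nearly optimal placement, almost every tuple is held by just one worker. When old workers drop files, the tuples they release must therefore fit almost exactly into the file sets of the new workers. We arrange this by drawing all release times in advance, and then choosing workers that follow this schedule.

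### A. Stages and Release Times

Choose integers $B\ge d$ and $G\ge1$ with

$$(1+1/B)^3\le1+\varepsilon/2,\qquad(2B)^{d+1}2^{-Gd}<1/B,\tag{5}$$

and let $H=GB$. In this section and in Appendix A-F, constants may depend on $\varepsilon$, and asymptotics refer to a growing stage number. We take all positive integers as files and restrict to $[n]$ at the end.

List the numbers $k/2^m$, for integers $k,m$ with $B<k\le2B\le2^m$, as $p_1>p_2>\cdots$. Let $M_t$ be the denominator $2^m$ belonging to $p_t$. Then

$$B<p_tM_t\le2B,\qquad p_t\le(1+1/B)p_{t+1},\qquad p_{t+B}=p_t/2,\qquad M_{t+B}=2M_t .$$

For each stage $t\ge2$, *mark* every $d$-subset of $\mathbb Z/M_t$ independently with probability

$$q_t=1-(p_t/p_{t-1})^d.$$

A $d$-set of files, or of residues modulo a multiple of $M_t$, is *released at stage $t$* if it reduces to a marked set modulo $M_t$.

### B. Templates and Regular Workers

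Fix a stage $s\ge2$. Let $v=d!\,M_{s+H}$, and let $k_u=p_uv$ for $s\le u\le s+H$. The $k_u$ are bounded multiples of $d!$.

Let $E_u$ consist of the first $k_u^d/d!$ sets of $d$ positive integers in colexicographic order. Then $E_s\supsetneq\dots\supsetneq E_{s+H}$. Since $\binom{k+d}d\ge k^d/d!$, the family $E_u$ spans at most $k_u+d$ vertices. The *template* is the hypergraph $E_s$, with each edge labeled by the largest $u$ for which it belongs to $E_u$.

A *slot* of stage $s$ is a $d$-subset of $\mathbb Z/v$ that is released at stage $s$. Its label is the largest $u\in[s,s+H]$ such that it is not released at any stage in $(s,u]$. An *embedding* is a map from the template's vertices to $\mathbb Z/v$ that is injective modulo $M_s$ and sends each edge to a slot with the same label.

**Lemma 6.** *The marks can be chosen so that the following hold for all sufficiently large $s$.*

*(i) Some family of at most $(1+o(1))(p_s^{-d}-p_{s-1}^{-d})$ embeddings covers all but $o(v^d)$ slots of stage $s$ by images of edges.*

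*(ii) At most $(2^{-Gd}+o(1))M_s^d$ of the $d$-subsets of $\mathbb Z/M_s$ are released at no stage in $[s-H,s]$.*

*Proof.* See Appendix A-F. ∎

Fix such marks. At each sufficiently large stage $s$, create one *regular worker* for each embedding $f$ in (i). At stage $u\in[s,s+H]$, this worker stores the files whose residue modulo $v$ is the image under $f$ of a vertex of $E_u$. After stage $s+H$ it stores nothing. Its file set shrinks over time, and at stage $u$ it has density at most

$$(k_u+d)/v\le p_u+1/M_u\le(1+1/B)p_u .$$

### C. Completing the Coverage

Let $t$ be large, and consider a tuple whose last release up to stage $t$ occurs at $s\in[t-H,t]$. Its slot of stage $s$ has label at least $t$. If this slot is covered in (i), then a regular worker holds the tuple at stage $t$.

Now reduce modulo $M_t$ a tuple that no regular worker holds at stage $t$. The resulting multiset has a repeated residue, or is counted in (ii), or is the reduction of an uncovered slot from one of $H+1$ stages. The number of such multisets is at most

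$$(2^{-Gd}+o(1))M_t^d\le(2^{-Gd}+o(1))(2B)^dp_t^{-d}.$$

At every stage $t\ge1$, create one *spare worker* for each residue multiset of a tuple that no regular worker holds. It stores these residue classes during stage $t$, and nothing afterwards. Its density is at most $d/M_t\le p_t$. Every tuple is now held at every stage.

Let $N_t$ be the number of workers created up to stage $t$. By (1), $N_t\to\infty$. The bounds in (i) telescope, and $\sum_{s\le t}p_s^{-d}\le2Bp_t^{-d}$. By (5), for large $t$,

$$N_t\le\big(1+(2B)^{d+1}2^{-Gd}+o(1)\big)p_t^{-d}\le(1+1/B)\,p_t^{-d}.\tag{6}$$

### D. Extension to Every $N$

Number the workers in order of creation. If $N<N_1$, every active worker stores all files. Otherwise, choose $t$ with $N_t\le N<N_{t+1}$. The first $N_t$ workers store their stage-$t$ sets, and the other active workers store their stage-$(t+1)$ sets. This placement satisfies coverage and monotonicity.

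For large $N$, (6) shows that every density is at most

$$(1+1/B)p_t\le(1+1/B)^2p_{t+1}\le(1+1/B)^3N^{-1/d}.$$

Each file set is a union of $O(1)$ residue classes. It therefore contains at most $(1+\varepsilon/2)n/N^{1/d}+O(1)$ elements of $[n]$, which gives the bound on $\pi$. Assigning each tuple to any worker that holds it gives $\delta_{\mathbf A_{n,d}}\le N(\pi/n)^d\le(1+\varepsilon)^d$. This proves Theorem 3.

## VI. Comparison

The table lists guarantees on $\pi N^{1/d}/n$, each within the parameter range of the corresponding result.

| Placement | Changes of workers | Leading constant |
|---|---|---|
| IC design [1] | none | $4e\approx10.87$ |
| Covering designs [11], [12] | none | $1+o(1)$ |
| Theorem 3 | last in, first out | $1+\varepsilon$ |
| Theorem 1 (randomized) | arbitrary | $c_d<8$ |
| Theorem 2 (converse) | arbitrary | at least $1+\gamma_d$ |

The two-ring design has a smaller guaranteed constant than the IC design. It also gives $\delta_{\mathbf X}\le2$ in place of $5$, and it allows $N$ up to order $(n/\ln n)^d$ in place of $n^{d/2}$. On the other hand, the IC design is deterministic and applies to small $N$. Our thresholds on $N$ are not explicit.

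A natural adaptation of the Voronoi idea of [9] gives each worker an independent uniform point in $[0,1]^d$, and lets it store the coordinate projections of its cell. This placement is fully elastic. However, the largest cell typically has volume of order $(\ln N)/N$, and a cell of volume $V$ has a projection of length at least $V^{1/d}$. This rule thus loses a factor of order $(\ln N)^{1/d}$. Theorem 1 removes that factor without choosing any worker's position in response to the other workers.

## VII. Conclusions

In the parameter ranges considered, the partitioning gain $n/\pi\asymp N^{1/d}$ survives when a placement must accommodate both an unknown subfunction set and a changing set of workers. Last-in, first-out scaling is asymptotically free. Under full elasticity, the loss for each fixed $d\ge2$ is a constant factor strictly between $1$ and $8$.

We have not determined $c_d^{\rm full}$ exactly. Theorem 1 does not cover an adversary who chooses the active set after seeing the seed, and Theorem 2 does not cover placements that depend on the history of arrivals and departures.

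## Appendix A: Proof of Lemmas

### A. Proof of Lemma 1

Enlarging $\mathcal N$ only adds blockers, so $D_b$ can only shrink. Coverage follows once we show $V_b\subseteq D_b^d$.

Let $(\theta_1,\dots,\theta_d)\in V_b$. By symmetry, it suffices to show that $\theta_1\in D_b$. Choose $j$ with $\rho_{j+1}<\sigma_b\le\rho_j$. For each $k$, choose a ring $s_k$ and an anchor $z_k\in Z_b^{s_k}$ with $\langle\theta_k^{s_k}-z_k\rangle\le\rho_j$.

For $k\ge2$, choose $u_k\in\{0,\dots,L\}$ so that this distance lies in $[u_kh_j,(u_k+1)h_j]$. Every point $z'$ of the guard arc given by $(z_k,u_k)$ then satisfies

$$\langle\theta_k^{s_k}-z'\rangle\le h_j+\ell_j=\rho_{j+1}.$$

Consider the test formed by these $d-1$ guard arcs and the point $\theta_1^{1-s_1}$. A worker that blocks it has score at most $\rho_{j+1}<\sigma_b$. By the definition of $V_b$, no active worker does so. Hence $\theta_1^{1-s_1}\in O_{b,j}^{1-s_1}$, and $\theta_1\in D_b$. ∎

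### B. Proof of Lemma 2

For the first claim, designate a different anchor for each arc. For the second claim there are two cases.

Suppose that two of the $d$ arcs overlap in measure at least $\ell^{3/2}$. Designate one anchor for their intersection and one for each other arc, and require the remaining anchors to miss $F$. This event has probability at least $\ell^{d-1/2}(1-d\ell)^{2K}$, which exceeds $\kappa\ell^d$ for small $\ell$.

Otherwise, delete all overlaps. This leaves $d$ disjoint sets, each of measure at least $\ell(1-d\sqrt\ell)$. If $m$ of them lie on ring $0$, there are $(K)_m(K)_{d-m}\ge\kappa$ ways to designate distinct anchors for them. For each way, require the designated anchors to fall in their sets, and the other anchors to miss $F$ and all $d$ arcs. These events are disjoint, and each has probability at least $\ell^d(1-d\sqrt\ell)^d(1-2d\ell)^{2K}$. ∎

### C. Proof of Lemma 3

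Let $U_t$ be the measure left uncovered by $R_1,\dots,R_t$, and let $Y_t=U_{t-1}-U_t\in[0,\Delta]$. By independence and Fubini's theorem,

$$\mathbb E[Y_t\mid R_1,\dots,R_{t-1}]\ge qU_{t-1}.$$

For $0\le\lambda\le\Delta^{-1/2}$ we have $e^{-\lambda Y_t}\le1-(1-\sqrt\Delta)\lambda Y_t$. With $q'=(1-\sqrt\Delta)q$, it follows that

$$\mathbb E[e^{\lambda U_t}\mid R_1,\dots,R_{t-1}]\le e^{\lambda U_{t-1}}(1-\lambda q'U_{t-1})\le e^{\lambda(1-q')U_{t-1}}.$$

Iterating gives $\mathbb E\,e^{\lambda U_T}\le\exp(\lambda(1-q')^T)$. Markov's inequality with $\lambda=\Delta^{-1/2}$ completes the proof. ∎

### D. Proof of Lemma 4

Condition on the anchors of $b$, and define

$$\bar r=N^{-1/d}\ln N,\qquad\Delta=dK\bar r,\qquad\ell_*=\Big(\frac\Lambda{\kappa N}\Big)^{1/d},\qquad\rho_*=\Big(1+\frac1d\Big)\ell_* .$$

Since $\rho_j/\ell_j=1+1/d$, we may put $y_j=\rho_j/\rho_*-1=\ell_j/\ell_*-1$.

Consider the part of (2) that belongs to ring $s$, and fix $w=\theta^{1-s}$. The admissible values of $\theta^s$ have measure at most $K\rho_j$, where $j$ is the smallest level with $w\in O_{b,j}^{1-s}$. This is at most

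$$K\rho_*\Big(1+\sum_{j:\,y_j>0}y_j\,\mathbf 1\{w\in O_{b,j}^{1-s}\}\Big).$$

Integrating over $w$ and adding the two rings gives

$$\mu(D_b)\le K\rho_*\sum_{s\in\{0,1\}}\Big(1+\sum_{j:\,y_j>0}y_j\,\mu(O_{b,j}^s)\Big).\tag{7}$$

*Levels with $\ell_j>\bar r$.* There are $O(\ln N)$ such levels, and each has $y_j=O(N^{1/d})$. By Lemma 2,

$$\mathbb E\,\mu(O_{b,j}^s)\le Q(1-\bar r^d)^{N-1}\le Qe^{-(\ln N)^2/2}.$$

By Markov's inequality, these levels contribute $o(1)$ to the inner sum of (7), with probability $1-N^{-\omega(1)}$.

*Levels with $\ell_*<\ell_j\le\bar r$.* There are $O(\ln\ln N)$ such levels, and each has $y_j=O(\ln N)$. Fix a pattern and a ring. The points $w$ at which a given other worker blocks the test form a set of measure at most $K\ell_j\le\Delta$. These sets are independent for different workers. By Lemma 2, each contains any given $w$ with probability at least $(1-o(1))\kappa\ell_j^d$.

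Apply Lemma 3 to every pattern, ring and level. With probability $1-N^{-\omega(1)}$, for some $\xi=o(1)$ that does not depend on $j$,

$$\mu(O_{b,j}^s)\le Qe^{-(1-\xi)\Lambda(1+y_j)^d}+Q\Delta^{1/4}\le Q^\xi e^{-(1-\xi)\Lambda dy_j}+Q\Delta^{1/4}.$$

The terms $Q\Delta^{1/4}$ contribute $o(1)$ in total.

The positive $y_j$ are at least $1/L$ apart. The sum of a nonnegative unimodal function over such points is at most its maximum plus $L$ times its integral. We apply this to $ye^{-(1-\xi)\Lambda dy}$ on $[0,\infty)$. Since $\Lambda\ge\ln48>3.8$, for large $N$ we get

$$\sum_{j:\,y_j>0}y_j\,\mu(O_{b,j}^s)\le\frac1{e\Lambda d}+\frac L{(\Lambda d)^2}+o(1)\le\frac{0.3}d .$$

By (3) and (7), the lemma holds with

$$c'=2\Big(1+\frac1d\Big)\Big(1+\frac{0.3}d\Big)\Big(\frac{2d\Lambda}{d+1}\Big)^{1/d}<c_d.\qquad∎$$

### E. Proof of Lemma 5

Condition on the anchors of $b$, and keep $\bar r$ and $\Delta$ as above. The points at which all other active workers have score greater than $\bar r$ have expected measure at most $(1-\bar r^d)^{N-1}$. By Markov's inequality, the part of $V_b$ with $\sigma_b>\bar r$ has measure $o(1/N)$, with probability $1-N^{-\omega(1)}$.

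Put $\zeta=1/\ln N$ and $r_i=(i\zeta/N)^{1/d}$. We consider the $O(\ln^{d+1}N)$ indices $i\ge0$ with $r_i\le\bar r$. For each such $i$, and each of the $(2K)^d$ lists of anchors $z_k\in Z_b^{s_k}$, $k\in[d]$, define

$$\Omega=\Big\{\boldsymbol\theta:\ r_i<\max_k\langle\theta_k^{s_k}-z_k\rangle\le r_{i+1}\Big\},\qquad\mu(\Omega)=\zeta/N .$$

A point of $V_b$ with $r_i<\sigma_b\le r_{i+1}$ lies in one of the sets $\Omega$ with this index $i$. At such a point, no other active worker has score at most $r_i$. We bound the fraction of $\Omega$ with the latter property. For $i=0$ we use the bound $1$, so let $i\ge1$.

Call the coordinates $\theta_k^{s_k}$ *pinned* and the coordinates $\theta_k^{1-s_k}$ *free*. Under the normalized measure on $\Omega$, the free coordinates are uniform, and independent of each other and of the pinned ones. Attach to each of the $2d$ coordinates the arc of length $r_i$ that ends at it. Set aside the points for which a free arc meets another arc. They form a fraction $O(r_i)$ of $\Omega$.

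For $b'\ne b$, let $R_{b'}$ be the set of remaining points for which there is a nonempty $I\subseteq[d]$ such that

- the free arcs hit by $b'$ are exactly those indexed by $I$, and
- $b'$ hits every pinned arc indexed by $[d]\setminus I$.

On $R_{b'}$ we have $\sigma_{b'}\le r_i$. Since some free arc must be hit, $R_{b'}$ has normalized measure at most $dKr_i\le\Delta$.

For a fixed point, the events belonging to different sets $I$ are disjoint. Lemma 2 shows that the point lies in $R_{b'}$ with probability at least $(1-o(1))\kappa'r_i^d$, where $\kappa'=(2^d-1)\kappa$. By Lemma 3, the fraction to be bounded is at most

$$e^{-(1-\xi)\kappa'i\zeta}+O(\Delta^{1/4}),\qquad\xi=o(1).$$

This holds for all indices and lists simultaneously, with probability $1-N^{-\omega(1)}$. Summing the geometric series gives

$$\mu(V_b)\le\frac{(2K)^d\zeta}N\Big(1+\frac1{(1-\xi)\kappa'\zeta}\Big)+\frac{o(1)}N=\frac{(2K)^d/\kappa'+o(1)}N .$$

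By (3), $(2K)^d/\kappa'\le\delta_0$. Finally, $\delta_0<2$ because $d+1<2^d$. ∎

### F. Proof of Lemma 6

We use Pippenger's form of the Frankl–Rödl theorem [15], [16]:

> For every $r\ge2$ and $\eta>0$ there is $\zeta>0$ with the following property. Suppose that an $r$-uniform hypergraph has all degrees in $[(1-\zeta)D,(1+\zeta)D]$ for some $D>0$, and that any two vertices lie in at most $\zeta D$ common edges. Then it has a matching that covers all but at most a fraction $\eta$ of its vertices.

Up to a shift of the labels, the template and the marking probabilities depend only on $s$ modulo $B$. All estimates below are therefore uniform in $s$. Let the template have $k$ vertices, none of them isolated, and let it have $e_u$ edges with label $u$.

Consider a $d$-subset of $\mathbb Z/v$ whose elements are distinct modulo $M_s$. It is a slot with label at least $u$ with probability

$$q_s(p_u/p_s)^d=q_s|E_u|/|E_s|.$$

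So it is a slot with label exactly $u$ with probability $w_u=q_se_u/|E_s|$. Put $w=\prod_uw_u^{e_u}$.

Fix such a set $\mathbf c$. Condition on its marks at stages $s,\dots,s+H$, and suppose that they make it a slot with label $u$. There are $(1+o(1))e_ud!\,v^{k-d}$ maps that are injective modulo $M_s$ and send an edge with label $u$ onto $\mathbf c$. Under each such map, different edges depend on different marks. The expected number of embeddings that cover $\mathbf c$ is therefore

$$(1+o(1))\,e_ud!\,v^{k-d}\,\frac w{w_u}=(1+o(1))\frac{d!\,w\,|E_s|}{q_s}\,v^{k-d}.\tag{8}$$

This does not depend on $u$.

Every other mark relevant to this count involves a residue modulo $M_s$ that does not occur in $\mathbf c$. Group these marks by the least such residue. There are at most $v$ groups, and changing one group changes the count by $O(v^{k-d-1})$. By the bounded differences inequality [17], a deviation of $v^{k-d-1/4}$ has probability $e^{-\Omega(\sqrt v)}$.

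The same argument applies to two further counts. The number of slots is $(1+o(1))q_sv^d/d!$. The count in (ii) is within $o(M_s^d)$ of its mean, where we now group the marks by residues modulo $M_{s-H}$. That mean is at most $(2^{-Gd}+o(1))M_s^d$. Indeed, a set whose elements are distinct modulo $M_{s-H}$ avoids release throughout $[s-H,s]$ with probability $(p_s/p_{s-H-1})^d\le2^{-Gd}$.

The total failure probability at stage $s$ is $O(v^d)e^{-\Omega(\sqrt v)}$, which is summable over $s$. By the Borel–Cantelli lemma, we may fix marks for which all these estimates hold at all large stages. This proves (ii).

For (i), form a hypergraph whose vertices are the slots and whose edges are the sets of slots covered by single embeddings. It is $|E_s|$-uniform. Each of its edges arises from the same number of embeddings, namely the number of label-preserving automorphisms of the template. By (8), its degrees are asymptotically equal and of order $v^{k-d}$. Two slots span at least $d+1$ residues, so they lie in $O(v^{k-d-1})$ common edges.

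Pippenger's theorem now gives a matching that misses $o(v^d)$ slots. Its size is at most

$$(1+o(1))\frac{q_sv^d/d!}{|E_s|}=(1+o(1))\frac{q_s}{p_s^d}=(1+o(1))(p_s^{-d}-p_{s-1}^{-d}).$$

Choosing one embedding for each edge of the matching proves (i). ∎

## Appendix B: Proof of the Converse

Suppose that Theorem 2 fails for some $d\ge2$. Define the excess

$$x(\mathcal N)=\pi(\mathcal N)N^{1/d}/n-1,$$

which is nonnegative by (1). Then there is a sequence of placements with $M\to\infty$ and $m:=n/M^{1/d}\to\infty$, such that $\mathbb E\,x(\mathcal N)=o(1)$ uniformly over all $\mathcal N\subseteq[M]$ with $N\ge M/4$.

Let $\mathcal R$ contain each worker of $[M]$ independently with probability $1/2$. By averaging, we can fix a seed for which

$$x([M])+\mathbb E_{\mathcal R}\big[x(\mathcal R)\,\mathbf 1\{|\mathcal R|\ge M/4\}\big]=o(1).$$

From now on, only $\mathcal R$ is random. With probability $1-o(1)$ it is *typical*, meaning that $|\mathcal R|=(1/2+o(1))M$ and $x(\mathcal R)=o(1)$. Since $\Pr[|\mathcal R|<M/4]=e^{-\Omega(M)}$, we also have

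$$\mathbb E\sum_{b\in\mathcal R}|W_b(\mathcal R)|=O(Mm).\tag{9}$$

*Step 1: Preference lists.* We adapt the description of monotone hash functions by permutations from [2]. For each tuple, choose a worker $b_1$ that holds it when $[M]$ is active. Then choose $b_2$ that holds it when $[M]\setminus\{b_1\}$ is active, and continue in this way. By monotonicity, the first member of $\mathcal N$ in this list holds the tuple when $\mathcal N$ is active. We call this worker the tuple's *owner* in $\mathcal N$.

The *waste* of $\mathcal N$ is the number of pairs consisting of an active worker and a tuple that it holds but does not own. It equals

$$\sum_{b\in\mathcal N}\binom{|W_b(\mathcal N)|}d-\binom nd\le\big((1+x(\mathcal N))^d-1\big)\binom nd .$$

For $[M]$ and for typical $\mathcal R$, the waste is thus $o(Mm^d)$. In both cases, (1) also shows that all but $o(M)$ active workers store $(1+o(1))n/N^{1/d}$ files.

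*Step 2: Small intersections.* Let $S_b=W_b([M])$. The number of pairs $(b,\mathbf a)$ such that the tuple $\mathbf a$ lies in $S_b$ and in some other $S_{b'}$ is at most twice the waste of $[M]$. Hence all but $o(M)$ workers share only $o(m^d)$ tuples with other workers. It follows that, for some positive $\lambda=o(1)$, all but $o(M)$ workers $b$ satisfy

$$|S_b|=(1+o(1))m,\qquad|S_b\cap S_{b'}|\le\lambda|S_b|\quad\text{for all }b'\ne b.\tag{10}$$

Call these workers *good*.

*Step 3: Many stars are won.* For a good worker $b$ and a file $i\notin S_b$, the *star* $(b,i)$ consists of all tuples formed by $i$ and $d-1$ files of $S_b$. It has $\Theta(m^{d-1})$ tuples, and different stars of the same worker are disjoint.

The star is *acquired* if $b\in\mathcal R$ and $i\in W_b(\mathcal R)$. In that case $b$ holds the whole star, because $S_b\subseteq W_b(\mathcal R)$. The star is *won* if $b$ owns at least three quarters of its tuples in $\mathcal R$.

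For typical $\mathcal R$, all but $o(M)$ of its good workers gain $(2^{1/d}-1+o(1))m$ files. So $\Omega(Mm)$ stars are acquired. Each star that is acquired but not won contributes $\Omega(m^{d-1})$ to the waste, so there are only $o(Mm)$ such stars. Therefore

$$\mathbb E[\text{number of stars won}]=\Omega(Mm).\tag{11}$$

*Step 4: Few stars are won.* Fix a star $(b,i)$. Give each worker $b'$ a weight equal to the fraction of the star's tuples whose list begins with $b'$. These weights sum to $1$. Worker $b$ has weight zero, since $i\notin S_b$. By (10), every other weight is at most $\lambda^{d-1}\le\lambda$. This is where we use $d\ge2$.

The star can be won only if the workers outside $\mathcal R$ have total weight at least $3/4$. The squares of the weights sum to at most $\lambda$, so Hoeffding's inequality [14] bounds this probability by $e^{-1/(8\lambda)}$.

Fix an integer $k$. Call the star *shallow* if $b$ is among the first $k$ entries in the list of at least one of its tuples. A shallow star is acquired with probability at least $2^{-k}$. By (9), there are $O(2^kMm)$ shallow stars. The expected number of them that are won is therefore $O(2^ke^{-1/(8\lambda)}Mm)$.

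If a star $(b,i)$ is won and is not shallow, then $b$ owns $\Omega(m^{d-1})$ of its tuples, and each of these has its first $k$ list entries outside $\mathcal R$. A tuple has only one owner, so it is counted in this way at most once. The expected number of tuples whose first $k$ entries lie outside $\mathcal R$ is $2^{-k}\binom nd=O(2^{-k}Mm^d)$. Altogether,

$$\mathbb E[\text{number of stars won}]=O\big((2^ke^{-1/(8\lambda)}+2^{-k})\,Mm\big),$$

with an implicit constant that does not depend on $k$. Since $\lambda\to0$, this contradicts (11) for a sufficiently large fixed $k$. ∎
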